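# Performance estimation of the gradient method beyond two arbitrary steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case objective accuracy of the gradient method with fixed but arbitrary normalized step sizes in $[0,2]$. Daccache conjectured this worst case for two steps, left one regime unidentified for three steps, and conjectured that for $N$ steps it is a maximum of $2^N$ functions. We prove three results.

For three steps on smooth convex functions, we determine the exact worst case on an explicit part of the unidentified regime, where $h_3\ge1$ and $h_1\ge\min(h_2,1.8)$. It is obtained from a cubic equation.

For any number of steps on univariate or separable functions, convex or strongly convex, we give the exact worst case as a maximum of $2^N$ explicit functions.

For smooth convex functions in unrestricted dimension, we treat any constant step followed by arbitrary steps of total length at most $T$. We determine the worst case up to factors depending only on $T$. It contains a term that separable functions miss: for $(2,\dots,2,1)$ it is $\Theta(N^{-2/3})$, against $\Theta(N^{-1})$ for separable functions.

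## Chapter 1. Introduction

The gradient method (GM) is cheap and needs no memory, and its behavior is governed entirely by its step sizes. To compare two choices of steps, one wants to know the worst accuracy that each can produce. Performance estimation [DT14, THG17] computes this accuracy numerically for one schedule at a time, but formulas are known only in special cases.

For a constant step, the formula conjectured in [DT14, THG17] was proved by Kim [Kim24]. Exact bounds are also known for steps at most $1$ and for a particular increasing schedule [TV23], and for schedules built by composition [GSW25, ZJ24]. The rate of the silver schedule [AP25] is now known to be the best possible [JH26]. These results do not give the performance of a prescribed arbitrary schedule.

That question is the subject of Daccache's thesis [Dac19]. It conjectures a formula for two steps in $[0,2]$ and proves it on $[0,1]^2$. For three steps it identifies seven functions and leaves the eighth open. Its Conjectures 4.5 and 4.6 predict a maximum of $2^N$ functions, mostly unspecified, for $N$ steps. Eloi [Elo22] later constructed functions attaining the conjectured expressions in several regimes.

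We take up the three-step and $N$-step questions. The work has three parts.

- Chapters 2 and 3 recall the tools and define the problem.
- Chapter 4 states the bounds. Theorem 4.1 identifies the eighth function on an explicit region. Theorem 4.2 supplies all $2^N$ functions for separable objectives. Theorem 4.3 gives the order of the unrestricted convex worst case for a constant step followed by arbitrary steps of bounded total length.
- Chapter 5 proves these bounds, without computer assistance.

## Chapter 2. Convex interpolation

Let $\mathcal F_{\mu,L}(\mathbb R^d)$ be the class of $L$-smooth, $\mu$-strongly convex functions that have a minimizer $x_*$. After rescaling we take $L=1$, $\mu=\kappa\in[0,1)$, $x_*=0$ and $f(x_*)=0$.

For points $x_i$ with values $f_i$ and gradients $g_i$, put
$$q_i=\|g_i\|^2,\qquad z_i=x_i-g_i,\qquad \phi_i=f_i-\tfrac12q_i,\qquad \psi_i=\langle g_i,z_i\rangle-\phi_i .$$
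The variables $z_i,\phi_i$ are also used in [Kim24]. The interpolation inequalities of [THG17] then read as follows.

**Theorem 2.1.** *If $f\in\mathcal F_{0,1}$, then for any two points*
$$D_{ij}:=\phi_i-\phi_j-\langle g_j,z_i-z_j\rangle=\phi_i+\psi_j-\langle z_i,g_j\rangle\ge0 .$$
*In particular, $\phi_i=D_{i*}\ge0$ and $\psi_i=D_{*i}\ge0$.*

We use some standard consequences. First, $\|g_i-g_j\|^2\le\langle g_i-g_j,x_i-x_j\rangle$. Second, for $h\in[0,2]$ the map $x\mapsto x-h\nabla f(x)$ is nonexpansive and increases neither $f$ nor $\|\nabla f\|$. Third, the descent lemma can be written
$$f(y)\le\phi_j+\tfrac12\|y-z_j\|^2.\tag{2.1}$$

Our multidimensional examples are Moreau envelopes of polyhedral functions, as in [MC26].

**Lemma 2.2.** *Take finitely many pairs $(g_j,\psi_j)$ with $\psi_j\ge0$, one of them $(0,0)$. Let*
$$\varphi(z)=\max_j\big(\langle g_j,z\rangle-\psi_j\big),\qquad f(x)=\min_z\big(\varphi(z)+\tfrac12\|x-z\|^2\big).$$
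*Then $f\in\mathcal F_{0,1}$ has minimum $f(0)=0$, and its gradients lie in the convex hull of the $g_j$. For every $j$,*
$$f(x)\ge\langle g_j,x\rangle-\psi_j-\tfrac12\|g_j\|^2 .$$
*If $j$ attains the maximum defining $\varphi(z)$, then $\nabla f(z+g_j)=g_j$ and $f(z+g_j)=\varphi(z)+\frac12\|g_j\|^2$.*

*Proof.* A Moreau envelope is convex and $1$-smooth, and $\nabla f(x)=g$ exactly when $g\in\partial\varphi(x-g)$. The lower bound follows by replacing $\varphi$ with one of its affine pieces. □

## Chapter 3. Performance estimation problem

For a schedule $\mathbf h=(h_1,\dots,h_N)$, the method is
$$x_k=x_{k-1}-\tfrac{h_k}{L}\nabla f(x_{k-1}).\tag{GM}$$
Let $W(\mathbf h)$ be the smallest number such that
$$f(x_N)-f(x_*)\le\tfrac L2\|x_0-x_*\|^2\,W(\mathbf h)$$
for all $d$, all $f\in\mathcal F_{0,L}(\mathbb R^d)$ and all $x_0$. Define $W^{\rm sep}_\kappa(\mathbf h)$ in the same way for separable $f\in\mathcal F_{\kappa L,L}$. These are sums of univariate functions of orthonormal coordinates.

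A Huber function and a quadratic give the classical lower bound [DT14]
$$W(\mathbf h)\ge W_0^{\rm sep}(\mathbf h)\ge\max\Big(\frac1{1+2\sum_k h_k},\ \prod_k(1-h_k)^2\Big).\tag{3.1}$$
It is exact for constant steps.

**Theorem 3.1** ([Kim24, Theorem 1.3], convex case). *For $n$ steps equal to $h\in(0,2)$,*
$$W=\max\big((1+2nh)^{-1},(1-h)^{2n}\big).$$

The same formula holds trivially for $h\in\{0,2\}$, where $W=1$.

## Chapter 4. Identification of worst-case bounds

As in [Dac19], regimes are named by words in the letters S (small step) and B (big step).

### 4.1 Three steps of GM

Put $a=h_1-1$, $b=h_2-1$, $c=h_3-1$ and
$$F_2=1+2h_3,\qquad F_1=F_2+2h_2,\qquad F_0=F_1+2h_1 .$$
The regime left open in [Dac19, Section 4.3] is BBS. The natural candidate $a^2b^2/F_2$ did not fit the numerical data there. Define
$$\Phi_1(t)=t+\frac{\big(1-\frac t2(2+b-a)\big)^2}{F_1+a(2+b)t},\qquad \Phi_2(t)=-bt+\frac{\big(b+\frac t2(1+ab)\big)^2}{F_2+at}.$$

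**Theorem 4.1.** *Let $\mathbf h\in[1,2]^3$ with $h_1\ge\min(h_2,1.8)$. Suppose that the BBS candidate dominates the SSS, BSS and BBB functions:*
$$\frac{a^2b^2}{F_2}\ge\max\Big(\frac1{F_0},\ \frac{a^2}{F_1},\ a^2b^2c^2\Big).\tag{4.1}$$
*Then $\Phi_1(t)=\Phi_2(t)$ has exactly one solution $t^*$ in $[0,0.19]$, and*
$$W(\mathbf h)=\max\Big(\frac1{F_0},\ a^2b^2c^2,\ a^2\Phi_1(t^*)\Big).\tag{4.2}$$
*The last term is attained in dimension two.*

**Example 4.1.** At $\mathbf h=(2,2,1)$ the equation is $t^3+5t^2+5t=1$, and $W=(1-t^*)/(3+t^*)\approx0.2618$. This number is a root of the irreducible polynomial $X^3+7X^2-21X+5$. Hence the three-step worst case is not a maximum of rational functions with rational coefficients.

### 4.2 N steps of GM

#### 4.2.1 Separable convex and strongly convex functions

For $P\in\mathbb R^2$, write $|P|$ for the sum of its two coordinates. Put
$$e_S=(1,0),\qquad e_B=(0,1),\qquad \lambda_k=(1-\kappa h_k,\ 1-h_k).$$
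Given a word $\omega\in\{S,B\}^N$, let $r_k=\lambda_k\cdot e_{\omega_k}$. If some $r_k$ vanishes, set $b_\omega=0$.

Otherwise start from $P_N=(\alpha,\beta)$ and $P_N'=0$, and define backwards
$$(P_{k-1},P'_{k-1})=\begin{cases}\Big(P_k+\dfrac{|P_k|-\lambda_k\cdot P_k}{r_k}\,e_{\omega_k},\ P'_k\Big)&\text{if }r_k>0,\\[3mm] \Big(P'_k+\dfrac{|P_k|+\lambda_k\cdot P'_k}{-r_k}\,e_{\omega_k},\ P_k\Big)&\text{if }r_k<0.\end{cases}\tag{4.3}$$
The recursion is linear, so $|P_0|=A\alpha+C\beta$ for two numbers $A,C$. Set
$$b_\omega=\begin{cases}\kappa/A^2&\text{if }A\le\kappa C,\\ (1-\kappa)/(2AC-A^2-\kappa C^2)&\text{if }\kappa C<A<C,\\ 1/C^2&\text{if }A\ge C.\end{cases}\tag{4.4}$$

**Theorem 4.2.** *For all $N\ge1$, $\kappa\in[0,1)$ and $\mathbf h\in[0,2]^N$,*
$$W^{\rm sep}_\kappa(\mathbf h)=\max_{\omega\in\{S,B\}^N}b_\omega(\mathbf h).$$
*The maximum is attained by a univariate piecewise quadratic function.*

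**Example 4.2.** Let $\kappa=0$ and $h_1,h_2>1$. The words SS, BS, SB and BB give
$$\frac1{1+2h_1+2h_2},\qquad\frac{(1-h_1)^2}{1+2h_2},\qquad\frac{(1-h_2)^2}{(1+h_1)^2},\qquad(1-h_1)^2(1-h_2)^2 .$$
These are the four functions of [Dac19, Conjecture 4.3].

At $(2,2,1)$ the words SSS, BSS, SBS and BBS give $\frac1{11},\frac17,\frac1{27},\frac1{15}$, and the others give $0$. Thus $W_0^{\rm sep}=\frac17$, which is smaller than the value in Example 4.1.

#### 4.2.2 Smooth convex functions

**Theorem 4.3.** *For every $T\ge0$ there are constants $c_T,C_T>0$ with the following property. Let $\mathbf h$ consist of $n\ge1$ steps equal to $h\in[0,2]$, followed by any steps $s_1,\dots,s_k\in[0,2]$ with $\sum_i s_i\le T$. Then*
$$c_T\,\mathcal B\le W(\mathbf h)\le C_T\,\mathcal B,$$
*where*
$$\mathcal B=\frac1{1+2nh}+(1-h)^{2n}\Big[\prod_{i=1}^k(1-s_i)^2+\Big(2-h+\frac1n\Big)^{2/3}\Big].$$

The first two terms come from (3.1). The term with exponent $2/3$ is new.

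**Corollary 4.4.** *For $\mathbf h=(2,\dots,2,1)$ of length $N\ge2$,*
$$W(\mathbf h)=\Theta(N^{-2/3}),\qquad \frac1{4N-1}\le W_0^{\rm sep}(\mathbf h)\le\frac1{2(N-1)}.$$

For this schedule, the product expression (4.40) of [Dac19] for the word B…BS equals $1/3$. So that expression and the separable worst case both miss $W$ by a power of $N$, in opposite directions.

## Chapter 5. Proofs for worst-case bounds

Auxiliary notation is local to each section.

### 5.1 Three steps of GM

We prove Theorem 4.1.

#### The root

Condition (4.1) gives $c^2F_2\le1$. Hence $c\le\frac12$, $3\le F_2\le4$ and $F_1\le8$. It also gives $b^2\ge F_2/F_1\ge3/(5+2b)$, so $b>\frac23$. The assumption on $h_1$ gives $b-a\le0.2$.

Let $U(\theta)=(1-(2+b)\theta)(1+a\theta)$ and $V(\theta)=b(1-\theta)(1-ab\theta)$. Then
$$\Phi_1(t)=\max_\theta\big[2\theta-F_1\theta^2+tU(\theta)\big],\qquad \Phi_2(t)=\max_\theta\big[b^2(2\theta-F_2\theta^2)-tV(\theta)\big].$$
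For $t\in[0,0.19]$ the maximizers satisfy
$$\theta_1=\frac{1-\frac t2(2+b-a)}{F_1+a(2+b)t}\in\Big(0,\frac1{F_1}\Big],\qquad \theta_2=\frac{1+\frac t2(a+1/b)}{F_2+at}\in\Big[\frac1{F_2},\frac5{4F_2}\Big].\tag{5.1}$$
Therefore $\Phi_1'=U(\theta_1)>0$ and $\Phi_2'=-V(\theta_2)<0$. Moreover, since $V(\theta_2)\ge b^2(1-\theta_2)^2$,
$$\Phi_1(t)\ge t+\frac{0.79^2}{8.57}\ge t+0.07,\qquad \Phi_2(t)\le\max_\theta\big[2\theta-3\theta^2-t(1-\theta)^2\big]=\frac{1-t}{3+t}.\tag{5.2}$$
So $\Phi_1(0.19)>\Phi_2(0.19)$, while $\Phi_1(0)\le\Phi_2(0)$ by (4.1). The root $t^*$ exists and is unique.

#### Lower bound

The first two terms of (4.2) come from (3.1). For the third, take $\theta_1,\theta_2$ at $t=t^*$. Choose $p_1,p_2>0$ with $p_1+p_2=1$ and $p_1U(\theta_1)=p_2V(\theta_2)$.

Consider two scalar sequences that start at $1$ and follow (GM) with the prescribed gradients
$$(1,\,-a\theta_1,\,-a\theta_1,\,-a\theta_1)\qquad\text{and}\qquad(1,\,-a,\,ab\theta_2,\,ab\theta_2).$$
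Multiply them by $\sqrt{p_1}$ and $\sqrt{p_2}$, and use them as the coordinates of a sequence in $\mathbb R^2$. Then $\|x_0\|=1$. We check that $\langle z_i,g_i-g_j\rangle\ge0$ for all $i$ and all $j\in\{*,0,1,2,3\}$.

By (5.1), the first coordinate has $z_0=0$ and $z_1,z_2,z_3\le0$. The second has $z_0=z_1=0$ and $z_2,z_3\ge0$. Every contribution is thus nonnegative, except that of the second coordinate for $(i,j)=(2,0)$ and $(3,0)$. For the first pair,
$$\langle z_2,g_2-g_0\rangle=ap_1U(\theta_1)-ap_2V(\theta_2)=0 .$$
For the second pair, these two terms are multiplied respectively by
$$1-\frac{h_3}{1/\theta_1-2-b}\qquad\text{and}\qquad1-\frac{h_3}{1/\theta_2-1}.$$
The first factor is the larger, because $1/\theta_1-2-b\ge F_2+b>1/\theta_2-1>0$.

Lemma 2.2, with all $\psi_j=0$, realizes this sequence. It gives
$$2f(x_3)=a^2\big[p_1(2\theta_1-F_1\theta_1^2)+p_2b^2(2\theta_2-F_2\theta_2^2)\big]=a^2\Phi_1(t^*).$$

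#### Upper bound: the multipliers

Let $W_0$ be the right-hand side of (4.2), and put $W_1=W_0/a^2$ and $W_2=W_1/b^2$. By (4.1), $\Phi_2(t^*)\le W_1\le\Phi_2(0)$. Choose $t\in[0,t^*]$ with $\Phi_2(t)=W_1$. Then $W_1\ge\Phi_1(t)$ and $c^2\le W_2\le\frac13$.

With $\theta_2$ taken at this $t$, set
$$E_3=0,\quad E_2=(1-\theta_2)\sqrt{F_2+at},\quad E_1=(1+b\theta_2)\sqrt{F_2+at},\quad E_0=\sqrt{W_0+F_0-2},$$
$$M_j=\frac{E_{j-1}-E_j}{h_j}\quad(j=1,2,3),\qquad M_0=\min\big(M_1,\sqrt{W_0}\big).$$
Expanding with (5.1) gives
$$M_2^2=W_2+\frac tb,\qquad E_2^2=W_2+F_2-2,\qquad E_1^2=W_1+F_1-2+h_1h_2t,\tag{5.3}$$
$$M_1(2E_1+h_1M_1)=2-(1-a)W_1-h_2t.\tag{5.4}$$
We claim that
$$0<M_0\le M_1\le M_2\le1\le M_3,\qquad M_1^2\le W_1-t,\qquad W_0+M_0E_0\ge1.\tag{5.5}$$

By (5.3), $M_2<1$. Also $E_2^2\ge c^2+2h_3-1=h_3^2$, so $M_3\ge1$.

Next, $(1-a)W_1\le(1-a)b^2/3\le\frac1{15}$, both when $a\ge0.8$ and when $a\ge b$. The right-hand side of (5.4) therefore exceeds $1.55$. Since $E_1<2.7$, we get $M_1>0.26$. Hence
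$$M_1^2\ge\tfrac1{15}\ge(1-a)W_1.\tag{5.6}$$

Put $\bar M=\sqrt{W_1-t}$ and $\sigma=2-2W_1+(a-b)t$. For all $\theta$,
$$0\le W_1-2\theta+F_1\theta^2-tU(\theta)=\bar M^2(1-\theta)^2-\sigma\theta(1-\theta)+E_1^2\theta^2 .$$
So $\sigma\le2\bar ME_1$. Equivalently, $\bar M(2E_1+h_1\bar M)$ is at least the right-hand side of (5.4). Thus $M_1\le\bar M$, and (5.3) gives
$$M_2^2-M_1^2\ge th_2/b.\tag{5.7}$$

It remains to prove the last inequality of (5.5). If $M_0=\sqrt{W_0}$, it follows from $W_0F_0\ge1$. If $M_0=M_1$, then (5.4) gives
$$2(W_0+M_0E_0-1)=h_1\big[(2a-1)W_1+M_1^2\big]-h_2t .$$
When $a\ge b$, the bracket is at least $W_1-M_1^2\ge t$, by (5.6). When $a\ge0.8$, the first term is at least $W_1+0.12\ge t+0.19\ge2t$, by (5.2) and (5.6). This proves (5.5).

#### Upper bound: combining the inequalities

We measure distances to a moving average of earlier points, an idea due to Zamani and Glineur [ZG23]. Write $u_j=h_j-1$ and $v_j=(\phi_{j-1}-\phi_j)/h_j$. Substituting $z_{j-1}-z_j=u_jg_{j-1}+g_j$ into the definition of $D_{ij}$ gives three identities:
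$$\begin{aligned}
Z_j:=D_{j-1,j}+u_jD_{j,j-1}&=u_j^2(q_{j-1}-v_j)+v_j-q_j,\\
h_2D_{01}+D_{02}+aD_{20}-\tfrac{h_2}bD_{12}&=Z_1-\tfrac1bZ_2+h_1h_2(v_1-v_2),\\
2D_{32}+\|g_2-g_3\|^2&=(2h_3-1)(q_2-v_3)-(v_3-q_3).
\end{aligned}\tag{5.8}$$

Let $d_i=M_{i+1}-M_i$. Let $\gamma_k=M_k+u_{k+1}M_{k+1}$ for $k\le2$, and $\gamma_3=M_3$. Then $\sum_{k\ge j}\gamma_k=M_j+E_j$.

Define $y_0=M_0x_0$ and $y_{k+1}=y_k-\gamma_kg_k$. By induction, for $k\le3$,
$$y_k=M_kg_k+M_0z_k+\sum_{i<k}d_i(z_k-z_i).$$
Consequently,
$$\langle g_k,y_k\rangle=M_kq_k+M_0\phi_0-\sum_{j=1}^kM_jh_jv_j+M_0\psi_k+\sum_{i<k}d_iD_{ik}.$$
Sum the identities $\|y_k\|^2-\|y_{k+1}\|^2=2\gamma_k\langle g_k,y_k\rangle-\gamma_k^2q_k$. Discard $\|y_4\|^2$, the $\psi_k$, and every $D_{ik}$ except $D_{12}$. This gives
$$M_0^2\|x_0\|^2\ge2M_0(M_0+E_0)\phi_0+M_0^2q_0-\sum_{j=1}^3\big[M_j^2Z_j+(E_{j-1}^2-E_j^2)v_j\big]+2\gamma_2d_1D_{12}.$$

Add $W_0-M_0^2\ge0$ times the inequality $\|x_0\|^2\ge2\phi_0+q_0$. Then subtract $2f_3=2\phi_0-2\sum_jh_jv_j+q_3$. The coefficient of $\phi_0$ is nonnegative by (5.5), so (5.3) gives
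$$\begin{aligned}W_0\|x_0\|^2-2f_3\ge{}&W_1Z_1+W_2Z_2+W_2(q_2-v_3)+(v_3-q_3)\\&+h_1h_2t(v_1-v_2)-\sum_jM_j^2Z_j+2\gamma_2d_1D_{12}.\end{aligned}$$
By (5.8) and $W_2=h_3^2M_3^2-2h_3+1$, the right-hand side equals
$$\begin{aligned}&(W_1-t-M_1^2)Z_1+t\,(h_2D_{01}+D_{02}+aD_{20})\\&\quad+\Big(2\gamma_2d_1-\frac{th_2}b\Big)D_{12}+(M_3^2-1)\big(2D_{32}+\|g_2-g_3\|^2\big).\end{aligned}$$
We have $2\gamma_2d_1\ge2M_2(M_2-M_1)\ge M_2^2-M_1^2$. Hence every term is nonnegative, by (5.5) and (5.7). □

### 5.2 N steps of GM on separable functions

We prove Theorem 4.2. GM acts on each coordinate separately, and both $f$ and $\|x_0\|^2$ add over coordinates. It is therefore enough to take $d=1$.

A differentiable function with $f'(0)=0$ belongs to $\mathcal F_{\kappa,1}(\mathbb R)$ exactly when
$$\alpha(x)=\frac{x-f'(x)}{1-\kappa}\qquad\text{and}\qquad\beta(x)=\frac{f'(x)-\kappa x}{1-\kappa}$$
are nondecreasing. These functions vanish at $0$ and sum to $x$. Moreover, $x-h_kf'(x)=\lambda_k\cdot(\alpha(x),\beta(x))$.

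For $x>0$ we have $\beta(y)\le\min(y,\beta(x))$ on $[0,x]$. Integrating, and arguing symmetrically for $x<0$, gives
$$2f(x)\le\kappa\alpha(x)^2+2\alpha(x)\beta(x)+\beta(x)^2.\tag{5.9}$$

#### States and predecessors

Call $(P,P')$ a *state* if both pairs are nonnegative, $|P|>0$ and $|P'|\le|P|$. A *predecessor* of this state at step $k$ is of one of two kinds, with inequalities understood coordinatewise:

1. $(\tilde P,P')$, where $\tilde P\ge P$ and $\lambda_k\cdot\tilde P=|P|$;
2. $(\tilde P,P)$, where $\tilde P\ge P'$ and $-\lambda_k\cdot\tilde P=|P|$.

The entries of $\lambda_k$ lie in $[-1,1]$. Hence $|\tilde P|\ge|P|$, and a predecessor is again a state. For the same reason the numerators in (4.3) are nonnegative, so each move (4.3) produces a predecessor.

Suppose predecessors of a given kind exist. Then the corresponding vector $\lambda_k$ or $-\lambda_k$ has a positive entry. If both entries are positive, these predecessors form a segment, possibly reduced to a point. Its endpoints are the S and B moves. If only one entry is positive, they form a half-line starting at the move for that entry.

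#### Upper bound

Take a trajectory with $x_N\ne0$. The distances of the iterates to $0$ are nonincreasing. Let $P_k$ consist of the absolute values of $\alpha(x_k)$ and $\beta(x_k)$. Let $P'_k$ be the pair of the first later iterate whose sign is opposite to that of $x_k$, or $0$ if there is none. Since $\alpha$ and $\beta$ are monotone, $(P_{k-1},P'_{k-1})$ is a predecessor of $(P_k,P'_k)$.

For a word $\omega$ of length $k$ with all $r_i\ne0$, let $\Lambda_\omega$ be the linear map sending a state at time $k$ to the value of $|P_0|$ produced by (4.3). It is nonnegative on states. We claim that for every $k$ there is such a word with
$$\|x_0\|\ge\Lambda_\omega(P_k,P'_k).$$

This is clear for $k=0$. Suppose it holds at $k-1$ with the word $\omega$. The state at time $k-1$ lies on one of the segments or half-lines described above. There $\Lambda_\omega$ is affine and nonnegative, so it is minimized at an endpoint. Appending the letter of that endpoint proves the claim at $k$.

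Write $P_N=(\alpha,\beta)$. The case $k=N$ and (5.9) give, for some word,
$$\frac{2f(x_N)}{\|x_0\|^2}\le\frac{\kappa\alpha^2+2\alpha\beta+\beta^2}{(A\alpha+C\beta)^2}.\tag{5.10}$$
Here $A,C\ge1$. The maximum of the right-hand side over $\alpha,\beta\ge0$ is (4.4), as follows.

- If $A\ge C$, bound the numerator by $(\alpha+\beta)^2$. The maximum is at $\alpha=0$.
- If $A\le\kappa C$, bound it by $\kappa(\alpha+\beta/\kappa)^2$. The maximum is at $\beta=0$.
- Otherwise the numerator is concave on the line $A\alpha+C\beta=1$. It is stationary where $(\alpha,\beta)$ is proportional to $(C-A,\,A-\kappa C)$.

#### Lower bound

Fix a word with all $r_k\ne0$ and a maximizing pair $(\alpha,\beta)$, and run (4.3). Put $x_k=\pm|P_k|$, with $x_N>0$ and a change of sign exactly at the steps where $r_k<0$.

On each side of $0$, the pairs increase coordinatewise as $k$ decreases. Join them by a polygonal line starting at $(0,0)$, and continue it in the direction $e_S$. On the positive side, let the line pass first through $(0,\beta)$.

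Parametrize the two lines by the sum of their coordinates, and change signs on the negative side. They define nondecreasing functions $\alpha(\cdot)$ and $\beta(\cdot)$ with sum $x$, hence a piecewise quadratic $f\in\mathcal F_{\kappa,1}$. Its GM trajectory is $(x_k)$, and equality holds in (5.9) at $x_N$. So equality holds in (5.10). □

### 5.3 N steps of GM on smooth convex functions

We prove Theorem 4.3. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $T$. Put
$$u=h-1,\qquad\varepsilon=2-h,\qquad\ell=\min(n,1/\varepsilon),$$
with $\ell=n$ if $h=2$. Then $1/\ell\le2-h+1/n\le2/\ell$.

We always have $(1+2nh)u^{2n}\le1+4\ell$. For $h\le1$ this follows from $u^{2n}\le e^{-2nh}$. For $h\ge1$ it follows from $nu^{2n}\le\sum_{i<n}u^i\le\ell$.

If $\ell$ is bounded in terms of $T$, then $\mathcal B$ has order $1/(1+2nh)$. The theorem then follows from (3.1) and Theorem 3.1, because the final steps do not increase $f$. We may therefore assume that $\ell$ is sufficiently large in terms of $T$. In particular, $h\ge\frac32$.

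#### 5.3.1 Upper bound

Let $\|x_0\|=1$. In this subsection, $(x_i)_{i\ge0}$ is the constant-step sequence continued indefinitely. Let $K$ be the power of two in $(\ell/16,\ell/8]$, and put
$$Q=u^{2n}+\frac1n,\qquad\eta=\frac1n+QK^{-2/3}.$$
Theorem 3.1 gives $q_i\le2f_i\le u^{2i}+1/(1+3i)$. Since $u^j\ge\frac14$ whenever $0\le j\le1/\varepsilon$, we have $q_i\lesssim Q$ for $i\ge n-4K$.

**Step 1: inequalities on a window.** For any index $j$, including $*$,
$$\|x_l-z_j\|^2-\|x_{l+1}-z_j\|^2=2h(\phi_l-\phi_j+D_{jl})+(1-u^2)q_l,$$
$$\|x_l-z_j\|^2=\|z_l-z_j\|^2+q_l+2(\phi_l-\phi_j+D_{jl}).$$
Summing the first identity with $j=*$ gives $\sum_l\phi_l\le\frac13$. Summing it over $i\le l<r$, with $j=i$ and then $j=r$, and using the second identity gives
$$\|z_r-z_i\|^2+\sum_{l=i+1}^r\nu_l(\phi_l-\phi_i+D_{il})\le q_i-q_r,\tag{5.11}$$
$$\sum_{l=i}^{r-1}\nu_l(\phi_l-\phi_r+D_{rl})\le\|z_r-z_i\|^2+q_i-q_r.\tag{5.12}$$
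Here $\nu_i=2h-2$, $\nu_r=2$, and $\nu_l=2h$ for $i<l<r$. All weights lie in $[1,4]$.

Sums of this type are used to join schedules in [AP25, ZJ24, GSW25]. The comparison with earlier iterates that follows is in the spirit of [SZ13].

Let $\underline\phi_r(m)=\min_{r-m\le l\le r}\phi_l$. For $2m\le r$, apply (5.11) at a minimizer $i$ of $\phi$ on $[r-2m,r]$. Every term on the left is then nonnegative, so
$$\underline\phi_r(m)\le\underline\phi_r(2m)+\frac{q_{r-2m}-q_r}m.\tag{5.13}$$

**Step 2: a rough estimate.** For $r\ge n-3K$ and $1\le m\le K$, we claim
$$\underline\phi_r(m)\lesssim\frac1n+\frac Qm,\qquad\sum_{l=r+1}^{r+m}\phi_l\lesssim Q+\frac mn.\tag{5.14}$$

Iterate (5.13) until the window length lies in $(r/4,r/2]$. The minimum on that window is $O(1/n)$, since $\sum_l\phi_l\le\frac13$. The accumulated error is at most $\sum2q_{r-m'}/m'$, over $m'=2m,4m,\dots\le r/2$.

In this sum, $q_{r-m'}\le u^{2(r-m')}+2/n$. The terms with $\varepsilon m'\le1$ contribute $O(Q/m)$. The others contribute $O(\varepsilon u^r+1/n)=O(1/n)$. This proves the first bound.

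For the second, let $i$ minimize $\phi$ on $[r-m,r]$, and apply (5.11) on $[i,r+m]$. It bounds the sum by $q_i+4m\phi_i$.

**Step 3: iterates of equal parity are close.** For even $m\le K$ and $i\ge n-K$, we claim
$$\|x_i-x_{i+m}\|^2\lesssim\frac mK\Big(Q+\frac mn\Big).\tag{5.15}$$

Sum (5.11) and (5.12), with $r=i+m$, over $n-3K<i\le n$. The terms $q_i-q_{i+m}$ telescope to $O(mQ)$. For fixed $0\le j,j'\le m$, the sum of $\phi_{i+j}-\phi_{i+j'}$ telescopes to two sums of at most $m$ consecutive terms. It is therefore $O(Q+m/n)$, by (5.14). Consequently,
$$\sum_{n-3K<i\le n}\Big[\|z_{i+m}-z_i\|^2+\sum_{j=1}^m\big(D_{i,i+j}+D_{i+m,i+m-j}\big)\Big]\lesssim m\Big(Q+\frac mn\Big).\tag{5.16}$$

We have $x_l+x_{l+1}=2z_l+\varepsilon g_l$. Since $m$ is even, with $r=i+m$,
$$x_i-x_r=\sum_{l=i}^{r-1}(-1)^{l-i}(2z_l+\varepsilon g_l).$$
Also $\langle g_i-g_r,z_l\rangle=D_{lr}-D_{li}+\psi_i-\psi_r$, and the last two terms cancel in the alternating sum. Thus
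$$\|g_i-g_r\|^2\le\langle g_i-g_r,x_i-x_r\rangle\le2\sum_{l=i}^{r-1}(D_{lr}+D_{li})+\varepsilon m\sqrt{q_i}\,\|g_i-g_r\|.$$
It follows that
$$\|g_i-g_r\|^2\le4\sum_{l=i}^{r-1}(D_{lr}+D_{li})+\varepsilon^2m^2q_i .$$

Sum this over $n-2K<i\le n-K$. Each off-diagonal $D$ occurs at most once and is present in (5.16). Also $K\varepsilon^2m^2\le m$. Since $x=z+g$, the sum of $\|x_i-x_{i+m}\|^2$ over these $K$ indices is $O(m(Q+m/n))$.

By nonexpansiveness, $\|x_i-x_{i+m}\|$ is nonincreasing in $i$. This proves (5.15).

**Step 4: two reference points.** For $2m\le K$, (5.15) gives
$$q_{n-2m}-q_n\le2\|g_{n-2m}\|\,\|x_{n-2m}-x_n\|\lesssim Q\sqrt{\frac mK}+m\sqrt{\frac Q{nK}}.$$
Now fix the power of two $m\in[K^{1/3},2K^{1/3})$. Iterate (5.13) from $m$ up to $K$, and use (5.14) at $K$:
$$\underline\phi_n(m)\lesssim\frac1n+\frac Q{\sqrt{mK}}+\sqrt{\frac Q{nK}}\,\log K\lesssim\eta .$$
The last inequality uses $\sqrt{Q/(nK)}\log K\le1/n+Q(\log K)^2/K$. Choose $j\in[n-m,n]$ with $\phi_j\lesssim\eta$.

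By (5.15), iterates of equal parity with indices in $[n-m,n+m]$ are within $O(\sqrt\eta)$ of each other. Furthermore,
$$g_n+g_{n+1}=\frac{x_n-x_{n+2}}h,\qquad z_n-z_{n+1}=g_n+g_{n+1}-\varepsilon g_n .$$
Hence, for all $i$ in this range,
$$g_i=(-1)^{n-i}g_n+O(\sqrt\eta),\qquad z_i=z_n+O(\sqrt\eta).\tag{5.17}$$

Apply (5.11) on $[j,j+m]$. Since $Q\le m^2\eta$, it gives
$$\sum_{l=j+1}^{j+m}D_{jl}\lesssim\sqrt{Q\eta}+m\eta\lesssim m\eta .$$
So some $j'\in(j,j+m]$ with $j'-j$ odd satisfies $D_{jj'}\lesssim\eta$.

**Step 5: the final steps.** Take any point $y$, with associated $g_y$ and $z_y$. Let $\lambda\in[0,1]$ and $\bar g=(1-\lambda)g_j+\lambda g_{j'}$. Then
$$0\le D_{jy}+(1-\lambda)D_{yj}+\lambda D_{yj'}=\langle g_y-\bar g,\,z_y-z_j\rangle+\lambda D_{jj'}.$$
Since $g_y=y-z_y$, this implies
$$\|z_y-z_j\|\le\|y-z_j-\bar g\|+\sqrt{D_{jj'}}.$$
By (5.17), every $\tau g_n$ with $|\tau|\le1$ is within $O(\sqrt\eta)$ of such a $\bar g$. Therefore
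$$\|z_y-z_j\|\le\|y-z_j-\tau g_n\|+O(\sqrt\eta).\tag{5.18}$$

Let $y_0=x_n,y_1,\dots,y_k$ be the iterates produced by $s_1,\dots,s_k$. Put $\tau_t=\prod_{i\le t}(1-s_i)$ and $\xi_t=y_t-z_j-\tau_tg_n$. Then
$$\xi_0=z_n-z_j=O(\sqrt\eta),\qquad\xi_t=(1-s_t)\xi_{t-1}+s_t(z_{y_{t-1}}-z_j).$$
By (5.18), $\|\xi_t\|\le(1+s_t)\|\xi_{t-1}\|+O(s_t\sqrt\eta)$. As $\sum_t s_t\le T$, we obtain $\|\xi_k\|\lesssim\sqrt\eta$. Finally, (2.1) gives
$$2f(y_k)\le2\phi_j+\|\tau_kg_n+\xi_k\|^2\lesssim\eta+\tau_k^2Q\lesssim\mathcal B .$$

#### 5.3.2 Lower bound

By (3.1), it suffices to prove $W\gtrsim u^{2n}\ell^{-2/3}$. We build an oscillating trajectory in which one more coordinate stops oscillating at each step. A perturbation of the last $m\approx\ell^{1/3}$ iterates lets us add an affine piece that leaves the first $n$ steps unchanged. That piece keeps the final value large.

Choose an integer $m\in(\ell^{1/3}-2,\ell^{1/3}]$ such that $p=n-m$ is even. We may assume $m\ge\max(7,40T)$. Note that $\varepsilon\le m^{-3}$. Put
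$$\pi_i=u^{i-p},\qquad w_l=m^{-4}\min(m,n-l),\qquad a_l=\sqrt{w_l/\pi_l}.$$
Then $\pi_i\ge1-m^{-2}$ for $i\le n$, and $\sum_{l=1}^p1/\pi_l\le\ell$.

**The unperturbed sequence.** Let $e_0,\dots,e_n$ be orthonormal. For $0\le i\le n$, define
$$\hat z_i=\sum_{l=1}^i(-1)^l\pi_la_le_l,\qquad\hat g_i=(-1)^i\pi_i\Big(e_0+\sum_{l>i}a_le_l\Big).$$
These vectors satisfy $\hat z_i+\hat g_i=\hat z_{i-1}-u\hat g_{i-1}$, which is the GM recursion. Moreover,
$$\langle\hat z_i,\hat g_j\rangle=-\pi_jA_{ji},\qquad A_{ji}=w_{j+1}-w_{j+2}+\dots\pm w_i\in[0,m^{-3}],$$
where $A_{ji}=0$ for $j\ge i$.

**The perturbation.** Let
$$v=e_0-\varepsilon\sum_{l=1}^p\frac{e_l}{\pi_la_l}.$$
Direct summation gives
$$\|v\|^2\le1+\varepsilon^2m^3\ell\le2,\qquad(-1)^j\langle v,\hat g_j\rangle=\min(1,\pi_j),\qquad\langle v,\hat z_i\rangle\in\{0,\varepsilon\}.$$
The last product is $0$ for $i\ge p$, because $p$ is even.

Put $\zeta=1/(5m^2)$. For $i\le p$, set $\zeta_i=\rho_i=0$. For $i>p$, set $\zeta_i=\zeta$ and $\rho_i=u\rho_{i-1}+\zeta_{i-1}+\zeta_i$. The increments of $\rho$ after time $p$ are $\zeta,h\zeta,uh\zeta,u^2h\zeta,\dots$, so they lie in $[0,2\zeta]$. Define
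$$z_i=\hat z_i+(-1)^i\zeta_iv,\qquad g_i=\hat g_i-(-1)^i\rho_iv,\qquad\psi_i=\varepsilon\rho_i .$$
The points $x_i=z_i+g_i$ still satisfy $x_i=x_{i-1}-hg_{i-1}$. Also
$$\|x_0\|^2=u^{-2p}\Big(1+\sum_{l=1}^n\frac{w_l}{\pi_l}\Big)\lesssim u^{-2n}.\tag{5.19}$$

Let $y=\hat z_n-\hat z_p$ and $\theta=1/(5+5T)$. The vector $y$ is orthogonal to $v$ and to $e_0$, and
$$\|y\|^2=\sum_{l>p}\pi_lw_l\in\Big[\frac1{4m^2},\frac1{2m^2}\Big].$$
Let $f$ be the function of Lemma 2.2 for the pairs $(0,0)$, $(\theta y,0)$ and $(g_j,\psi_j)$, $0\le j\le n$.

**The pair $(g_i,\psi_i)$ is active at $z_i$.** Suppose first that $i\le p$. Then
$$\langle z_i,g_j\rangle-\psi_j\le-\pi_jA_{ji}+\varepsilon\rho_j-\psi_j\le0,$$
with equality for $j=i$. Also $\langle z_i,y\rangle=0$. So the pair is active.

For the remaining indices, put $\Gamma_j=\min(1,\pi_j)-\rho_j\|v\|^2$ and $H_j=\zeta\Gamma_j-\psi_j$. Then $H_j=\zeta$ for $j\le p$. For $j>p$,
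$$0\le H_{j-1}-H_j\le4\zeta^2+3\zeta\varepsilon\le\tfrac14m^{-4}.$$
In particular, $H_j\ge\zeta/2$ and $\Gamma_j>0$. For $i>p$,
$$\langle z_i,g_j\rangle-\psi_j=-\pi_jA_{ji}+(-1)^{i-j}\zeta\Gamma_j-\psi_j .$$
This equals $H_i$ when $j=i$. No other pair gives more:

- If $i-j$ is odd, the value is negative.
- If $j>i$ and $i-j$ is even, the value is $H_j\le H_i$.
- If $j<i$ and $i-j$ is even, the value is $H_j-\pi_jA_{ji}$. Since $w_{l-1}-w_l=m^{-4}$ for $l>p$, summing over $l=j+2,j+4,\dots,i$ gives
$$H_j-H_i=\sum_l(H_{l-2}-H_l)\le\tfrac12\sum_l(w_{l-1}-w_l)=\tfrac12A_{ji}\le\pi_jA_{ji}.$$
- The pairs $(0,0)$ and $(\theta y,0)$ give at most $\theta\|y\|^2\le\zeta/2\le H_i$.

Thus $x_0,\dots,x_n$ is the GM trajectory of $f$.

**The final steps.** Let $y'=y+A_{pn}e_0$. For $j\le p$ we have $\langle y',g_j\rangle=0$. For $j>p$ we have $\langle y,g_j\rangle=-\pi_jA_{jn}\le0$ and $|\langle e_0,g_j\rangle|\le1$, so $\langle y',g_j\rangle\le m^{-3}$.

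Every gradient $g$ of $f$ is a convex combination of $0$, $\theta y$ and the $g_j$. Therefore
$$\langle y,g\rangle\le\theta\|y\|^2+m^{-3}(1+\|g\|).$$
During the final steps, $\|g\|\le\|g_n\|\le2$. Since $\langle y,x_n\rangle=\|y\|^2$, the last iterate satisfies
$$\langle y,x_N\rangle\ge\|y\|^2-T\big(\theta\|y\|^2+3m^{-3}\big)\ge\tfrac12\|y\|^2 .$$
Lemma 2.2, applied to the pair $(\theta y,0)$, gives
$$f(x_N)\ge\tfrac12\theta(1-\theta)\|y\|^2\ge\frac\theta{10m^2}.$$
Together with (5.19), this proves $W\gtrsim u^{2n}\ell^{-2/3}$. □

#### 5.3.3 Proof of Corollary 4.4

Put $n=N-1$. By Theorem 4.3 and (3.1), only the separable upper bound remains. We may take $d=1$ and $x_n>0$. Let $\delta=\min(z_n,g_n)$. Since $x_N=z_n$ and $f'(z_n)\le\delta$, we have $f(x_N)\le z_n\delta$.

A step of length $2$ from $x_i$ reduces the distance to $0$ by $2\min(|z_i|,|g_i|)$. This is at least $2\delta$ if $x_i>0$, by monotonicity. It is also at least $2\delta$ if $x_i$ and $x_{i+1}$ are both negative, because then $|z_i|\ge|g_i|\ge g_n$.

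So one of any two consecutive steps of length $2$ gains at least $2\delta$. Hence
$$|x_0|\ge z_n+\delta+2\delta\lfloor n/2\rfloor\ge z_n+n\delta,$$
and $x_0^2\ge4nz_n\delta\ge4nf(x_N)$. □

## Chapter 6. Conclusion

### 6.1 Research outcomes

**Three steps.** On the region of Theorem 4.1, the missing BBS function is obtained from a cubic equation and is attained in the plane.

**Separable functions.** The shape predicted in [Dac19] holds for every $N$, every condition number and all steps in $[0,2]$. The $2^N$ functions are given by (4.3) and (4.4).

**Unrestricted dimension.** Those functions do not describe the general convex worst case, even up to a constant. For a constant step followed by steps of bounded total length, Theorem 4.3 gives the correct order.

### 6.2 Further research

We do not have a formula for $W$ on the whole cube $[0,2]^N$. For three steps, our result leaves out the parts of the BBS regime where $h_3<1$ or $h_1<\min(h_2,1.8)$. In Theorem 4.3, the sharp constants and their dependence on $T$ are not determined. We also do not know whether $W=O\big((\sum_kh_k)^{-2/3}\big)$ for every schedule in $[0,2]^N$ whose last step is $1$.

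## Bibliography

[AP25] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[Dac19] A. Daccache. *Performance estimation of the gradient method with fixed arbitrary step sizes*. Master's thesis, UCLouvain, 2019.

[DT14] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

[Elo22] D. Eloi. *Worst-case functions for the gradient method with fixed variable step sizes*. Master's thesis, UCLouvain, 2022.

[GSW25] B. Grimmer, K. Shu and A. L. Wang. Composing optimized stepsize schedules for gradient descent. *Mathematics of Operations Research*, 2025.

[JH26] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[Kim24] J. Kim. A proof of the exact convergence rate of gradient descent. arXiv:2412.04427, 2024.

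[MC26] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[SZ13] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *Proceedings of ICML*, 2013.

[THG17] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[TV23] M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 201:63–96, 2023.

[ZG23] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[ZJ24] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.
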